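# Learning Attackers in Nested Security Games Without the Logit Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender in a Stackelberg security game can learn a logit or nested-logit attacker from three strategies, however many targets there are. The known proofs rely on the algebra of Gumbel noise. We show that a number of strategies independent of the number of targets suffices without it. The attacker may have unknown nonlinear utilities, a different unknown noise distribution at each target, arbitrary unknown shocks at each nest, and several unobserved types. We assume that the nests are known, and that their depth, the number of types and the sensitivity to coverage are bounded. Then $\exp(\mathrm{poly}(1/\epsilon))$ strategies, all within the defender's budget, determine the response to *every* strategy up to error $\epsilon$, and hence a near-optimal defense. The guarantee fails when nests may overlap.

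## 1 Learning Attacker Responses

Changing a patrol strategy is expensive, because attackers must watch the new strategy for some time before they respond to it. A defender who learns from attacks therefore cares about the number of distinct strategies she must deploy.

Haghtalab et al. [5] showed that three strategies identify linear utilities under the logit quantal response. Ling and Oh [7], whose paper is our starting point, regarded the behavioral assumption as the weakness of this result and extended it to the nested logit. Both arguments use independence from irrelevant alternatives (IIA): the odds between two targets in a nest do not depend on the other targets. This identity is lost when the noise is not Gumbel. It leaves open whether a constant number of strategies is a fact about attackers or about the logit formula.

Other guarantees that we know of grow with the number $n$ of targets. Sinha et al. [9] learn Lipschitz response functions with a sample bound exponential in $n$. Blum et al. [1] learn independent value distributions from the identity of an auction's winner, using calibrated reserve prices whose number grows with $n$. Logarithmically many experiments suffice for sparse elasticity matrices [6], and for identifying the nests of a nested logit from assortments [11].

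We keep only the independence structure of the nested logit and discard its distributional form. First, we prove that the number of strategies needed for a given accuracy does not depend on $n$. The guarantee is uniform over strategies, so the defender can safely optimize against it. It needs no lower bound on attack probabilities, unlike the sample bounds in [5, 7]. Second, we show that the tree structure matters: with overlapping nests no fixed polynomial number of attacks suffices, even under Gumbel noise.

Our substitute for IIA is the energy identity (4). It implies that the way targets *respond* to a few random competitors determines the way they *affect* everyone else. Several ingredients are familiar. The hazard description of independent choice is that of Marley and Colonius [8]. Summarizing a large structure by a few sampled columns follows Frieze and Kannan [4], and discretizing an aggregate of many small agents is in the spirit of Daskalakis and Papadimitriou [3].

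## 2 Nested random utility models

The $n$ targets are the leaves of a known tree of depth $h$, whose internal nodes are nests. Leaves have level $0$ and the root has level $h$. The setting of [7] is $h=2$. We write $t\in v$ if target $t$ lies below node $v$. A strategy is a coverage vector $x\in[0,1]^n$ with $\sum_t x_t\le B$, for a given budget $B>0$.

Attacks are independent. Each is made by one of $m$ unobserved types, with unknown frequencies $\pi_\omega$. Given the type, each target has a random value $V_t$ whose law depends on $x_t$, and each nest has a real shock $\xi_v$ whose law does not depend on $x$. These variables are independent, and their laws are unknown and may vary with the type. For a nest $v$, put
$$M_v=\max_{c\text{ child of }v}V_c,\qquad V_v=M_v+\xi_v .$$
The attacker descends from the root, always choosing the child of largest value. Let $D_t(x)$ be the probability that $t$ is attacked.

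The nest shocks are arbitrary. For the targets, write
$$\mathbb P[V_t\le z]=e^{-\Lambda_t(x_t,z)},\qquad \Lambda_t(a,z)=\int_z^\infty\lambda_t(a,y)\,dy<\infty,$$
with $\lambda_t>0$. We call the attacker **$R$-regular** if, for every type and target, the ratio $r_t(a,z)=\lambda_t(a,z)/\lambda_t(0,z)$ satisfies
$$1/R\le r_t\le R,\qquad |\partial_a r_t|\le R,\qquad |\partial_a^2r_t|\le R. \tag{1}$$
This is a bounded-rationality condition. It limits the effect of coverage but leaves $\lambda_t(0,\cdot)$ free.

The nested logit has Gumbel values and log-stable nest shocks [2]. With rationality $\gamma$ and utility $w_ta+c_t$, it has $r_t=e^{\gamma w_ta}$. It is therefore regular whenever $|\gamma w_t|$ is bounded, whatever the intercepts.

More generally, let $V_t=u_t(x_t)+\text{noise}$, where $u_t',u_t''$ are bounded and the noise density satisfies $|f_t'|,|f_t''|\le\Gamma f_t$. Then (1) holds for an $R$ depending only on these bounds. This covers logistic or Cauchy noise plus *any* independent random variable. Pure Gaussian noise is not covered.

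An intercept can be moved between a utility and its noise, so the object to learn is the response $D$.

## 3 Learning Responses from a Constant Number of Strategies

**Theorem 1.** *For every $R,h,m$ there is a constant $C$ with the following property. For every $n$, tree of depth $h$, budget $B$ and $\epsilon\in(0,1/2)$, there is a randomized learner that deploys at most $\exp(C\epsilon^{-C})$ strategies, in $h+2$ rounds and all within the budget. It observes at most $C\epsilon^{-C}n^6\log 2n$ attacks against each. For every $R$-regular attacker with at most $m$ types, with probability at least $1-\epsilon$ its output $\hat D$ satisfies*
$$\sum_t|\hat D_t(x)-D_t(x)|\le\epsilon\qquad\text{for every strategy }x.$$

**Corollary 2.** *Suppose the defender receives $U_t(x_t)\in[-1,1]$ when $t$ is attacked. On the same event, over any set of strategies, an $\epsilon$-maximizer of $\sum_t\hat D_t(x)U_t(x_t)$ is $3\epsilon$-optimal against the true attacker.*

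The corollary holds because the estimated and true payoffs differ by at most $\epsilon$ everywhere. This section describes the learner, and the Appendix bounds its error.

The learner uses accuracies $\delta_0\le\dots\le\delta_h$. Each is the reciprocal of an integer and is polynomial in $\epsilon$.

It first deploys $x=0$ and records the attack frequencies $q_t$. It *freezes* each target with $q_t+1/n<\sqrt{\delta_h}/B$. A frozen target is never covered, and its coordinate is ignored from now on. Let $n'\le 2B/\sqrt{\delta_h}$ count the other targets, and let $|x|$ denote their total coverage. If $n'=0$, the learner outputs $\hat D=q$. Otherwise it sets the weights
$$p_t=q_t+\frac1n+\frac{\mathbf 1[t\text{ not frozen}]}{n'},\qquad p_v=\sum_{t\in v}p_t .$$
The weights of the targets sum to $3$.

It then works up the tree. An **atlas** at level $l$ consists of a finite list of *templates* in $[0,1]^n$ and, for each node $v$ at that level:

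- a finite coloring of the coverage vectors on $v$;
- for each coverage vector $x$ on $v$ and each $t\in v$, a template $x[t]$.

The aim is that $x[t]$ looks like $x$ from the point of view of $t$. At level $0$, the templates are the constant vectors with values in $\delta_0\mathbb Z\cap[0,1]$. Both the color and $x[t]$ are given by rounding $x_t$ down.

### 3.1 Within-nest signatures

The following objects depend on a value $z$ and on the type. We regard them as living on $m$ copies of the real line, and we sum integrals and total variations over the copies.

- $F_v^x$ and $H_v^x=\prod_cF_c^x$ are the distribution functions of $V_v$ and $M_v$. In $H^x_{-c}$ the factor of child $c$ is omitted.
- $\mu^x_{t,v}$ is the law of $V_v$ restricted to the event that $t$ is the best target in $v$. Thus $\sum_t\mu^x_{t,v}=dF^x_v$.
- $g^x_{t,v}=-\partial F_v^x/\partial x_t$.
- $O_v(z)$ is $\pi_\omega$ times the probability that the attack falls in $v$, given $M_v=z$, when nothing is covered. $Q_v(z)$ is the same given $V_v=z$.

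Both $O_v$ and $Q_v$ are continuous and nondecreasing. For a child $c$ of $v$,
$$O_v(z)=\mathbb E\,Q_v(z+\xi_v),\qquad Q_c=H^0_{-c}O_v,\qquad W_v:=H_v^0O_v=F_c^0Q_c. \tag{2}$$

Suppose the atlas at level $l-1$ is built. Put $\delta=\delta_l$, fix $v$ at level $l$, and drop the subscript $v$ where possible. A child $c$ is *heavy* if $p_c>\delta p_v$ and *light* otherwise. Divide the children into at most $3/\delta$ *groups*. Each heavy child is alone, and each group of light children has weight at most $2\delta p_v$.

The light children act mainly through the aggregate
$$A^x=\sum_{c\text{ light}}(1-F_c^x).$$
The learner cannot observe this function, since it has no scale on which to read values. It only needs to recognize when two coverage vectors have nearly the same aggregate.

A *probe* is a target $j\in v$ drawn with probability $p_j/p_v$. Let $c(j)$ be the child containing it. For a template $\alpha$, set $\varphi=(p_v/p_j)\,g^\alpha_{j,c(j)}$ if $c(j)$ is light, and $\varphi=0$ otherwise. The *signature* of $x$ is
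$$\sigma(x;j,\alpha)=\sum_{c\text{ light}}\sum_{t\in c}\int\varphi W\,d\mu^x_{t,c}=-\int\varphi W\,dA^x. \tag{3}$$
The term for $t$ is approximately the scaled rate at which $t$ loses attacks as the probe's coverage moves. Since (3) is a sum over targets, it can be assembled for vectors that are never deployed.

The signature also controls the aggregate. A difference $\Delta=A^x-A^{x'}$ is approximately a bounded combination of the functions $\varphi$, and integration by parts gives
$$-\int\Delta\,W\,d\Delta=\frac12\int\Delta^2\,dW. \tag{4}$$
So if no probe detects $\Delta$, then $\Delta$ is small.

### 3.2 Across-nest experiments

There may be many nests, so they must be probed together. Each nest at level $l$ independently joins one of $1/\delta$ *bundles* uniformly at random, and draws $k=\delta^{-4}$ independent probes $j_1,\dots,j_k$.

For every bundle, index $i\le k$, group number, and pair of templates $y,\alpha$, the learner deploys two strategies.

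1. The first, $u$, treats each nest of the bundle whose probe $j=j_i$ lies in a light child. It covers $c(j)$ according to $\alpha$, and the other light children of the numbered group according to $y$. Everything else is uncovered.
2. The second also moves the coverage of each such probe by $\tau p_v/p_j$, where $\tau=\delta/(6n^2)$. The move is upward if the coverage is at most $1/2$ and downward otherwise.

For each target in the numbered group, record the first attack frequency minus the second, divided by $\tau$. Reverse the sign if the probe of its nest moved downward.

Define $\hat\sigma(x;j_i,\alpha)$ as the sum of these records over the targets $t$ in light children other than $c(j_i)$. For each $t$, use the experiment with its own group and $y=x[t]$. If $c(j_i)$ is heavy, set $\hat\sigma=0$. This gives a computable pseudometric
$$\hat d(x,x')=\frac1k\sum_i\max_\alpha|\hat\sigma(x;j_i,\alpha)-\hat\sigma(x';j_i,\alpha)|.$$

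### 3.3 Templates and predictions

Choose a maximal set of coverage vectors on $v$ whose $\hat d$-distances exceed $2\vartheta p_v$, where $\vartheta$ is fixed in Lemma 8. Split all vectors into *cells* by their nearest point in this set. If the set has more than $\exp(\delta^{-2})$ points, say that $v$ *fails* and use a single cell.

The new color of $x$ records its cell, the old colors of its heavy children, and $\lfloor |x|/(\delta n')\rfloor$. Fix a representative $\bar x$ of each color. The new template $x[t]^+$ equals $x[t]$ on the group containing $t$, and $\bar x$ on the rest of $v$.

A new template is indexed by a color number, a group number and an old template. Templates of different nests with the same index are concatenated into one vector. Hence, if $N_l$ bounds the numbers of colors and templates,
$$N_l\le(3/\delta)^2\exp(\delta^{-2})\,N_{l-1}^{1+1/\delta}. \tag{5}$$

In the last round, the learner divides each level-$h$ template by $1+14h\sqrt{\delta_h}$ and deploys those that fit the budget. Its prediction $\hat D_t(x)$ is the frequency with which $t$ was attacked under the scaled level-$h$ template $x[t]$.

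## 4 Overlapping nests

The cross-nested logit [10] lets a target belong to several nests. Consider the instance whose nests are all $k$-tuples of targets, with utilities $-x_t$, rationality $2$ and budget $n$. Only the symmetric nest weights $a\in[1/2,3/2]$ are unknown. With $y_t=e^{-2x_t}$, its response is
$$D_t(x)\ \propto\ y_t\sum_{t_2,\dots,t_k}a_{t,t_2,\dots,t_k}\,(y_t+y_{t_2}+\dots+y_{t_k})^{-1/2}. \tag{6}$$

**Proposition 3.** *For every $A$ there are $k$ and $\epsilon>0$ such that, for large $n$, no learner observing $n^A$ attacks learns every response (6) uniformly to $\ell_1$ error $\epsilon$ with probability $2/3$. This holds even if it changes strategy after every attack.*

The proof uses the standard device of a planted parity. It shows that low sensitivity to coverage alone does not account for Theorem 1.

## 5 Discussion

Theorem 1 shows that independence along a tree is enough to make the number of strategies independent of $n$. The logit form is what reduces that number to three.

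Our bound is far too large for practical use, and we make no claim about running time. Some dependence on $\epsilon$ is needed, since each target has an arbitrary smooth response curve. We do not know whether it can be made polynomial, or what is possible when the tree is unknown.

## 6 Appendix

Constants $C$ depend only on $R,h,m$ and may change between lines. We write $\langle\delta\rangle$ for a quantity at most $C\delta^{1/C}$. All accuracies are below a sufficiently small constant. Until Section 6.4, frozen targets are modeled by $r_t\equiv1$, which preserves (1).

We assume that every observed frequency is within $\delta_0^2/(6n^3)$ of its probability. Formally, we analyze a run in which any inaccurate frequency vector is replaced by the true one. Section 6.4 shows that this rarely changes the run. In particular, $p_t\ge\max(D_t(0),1/n)$.

### 6.1 Comparison estimates

Put $\theta=1/(2R)$. A star refers to an auxiliary attacker with the same types and shocks, and with $\lambda_t^*=\theta\lambda_t(0,\cdot)$.

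**Lemma 4.** *The following hold for all $x\in[0,1]^n$ and all nodes $v$.*

*(a) $F_v^x\le F_v^*\le(F_v^0)^\theta$, $\ 1-F_v^x\le R(1-F_v^0)$, and $\mu^x_{t,v}\le C\mu^*_{t,v}$.*

*(b) There are functions $\bar g_{t,v}\ge|g^x_{t,v}|$, independent of $x$, with $\sum_t\bar g_{t,v}\le CF_v^*(1-F_v^0)$. For bounded, continuous, nondecreasing $U\ge0$, both $\sup\bar g_{t,v}U$ and the total variation of $g^x_{t,v}U$ are at most $C\int U\,d\mu^*_{t,v}$.*

*(c) Along directions of sup norm at most $1$, the first two derivatives of $D_t$ are at most $CD_t^*$ in absolute value. Also $\sum_t|\partial D_t/\partial x_j|\le CD_j^*$.*

*Proof.* Condition on the type and the shocks. Then $V_v$ has distribution function $e^{-S^x}$, where $S^x$ is the sum over $t\in v$ of the shifted functions $\Lambda_t(x_t,\cdot)$. Write $S,\Lambda_t,\lambda_t$ for the shifted quantities at zero coverage. Then
$$S/R\le S^x\le RS,\qquad (1+S)^2e^{-S/R}\le Ce^{-\theta S}.$$
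The conditional density of $\mu^x_{t,v}$ is $r_t\lambda_te^{-S^x}$. Part (a) follows from these facts, Jensen's inequality and $1-e^{-RS}\le R(1-e^{-S})$.

For (b), the conditional version of $g^x_{t,v}$ is $(\partial_a\Lambda_t)e^{-S^x}$, so take $\bar g_{t,v}=\mathbb E[R\Lambda_te^{-S/R}]$. These functions sum to $\mathbb E[RSe^{-S/R}]\le C\min(F^*,1-F^0)$. The minimum is at most twice the product, because $F^*+1-F^0\ge1$.

The function $\tilde U=e^{-S^x}U$ is nondecreasing. Hence the variation of $(\partial_a\Lambda_t)\tilde U$ is at most
$$R\int\lambda_t\tilde U\,dz+R\int\Lambda_t\,d\tilde U\le2R\int\lambda_te^{-S/R}U\,dz .$$
The last integral also bounds $\Lambda_te^{-S/R}U$ pointwise. Now average over the shocks.

For (c), differentiate $r_t\lambda_te^{-S^x}$ at the root and integrate. The last claim uses $\int\Lambda_je^{-S/R}|dS|=R\int\lambda_je^{-S/R}dz$. ∎

We have $\int Q_c\,dF_c^0=\sum_{t\in c}D_t(0)\le p_c$. Monotonicity of $Q_c$, Fubini's theorem and $F_c^*\ge F_c^0$ give, respectively,
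$$(1-F_c^0)Q_c\le p_c,\qquad\int(1-F_c^0)\,dQ_c\le p_c,\qquad\int Q_c\,dF_c^*\le p_c. \tag{7}$$
The same bounds hold with $(H_v,O_v,p_v)$ in place of $(F_c,Q_c,p_c)$.

Fix a nest $v$ and a parameter $K\ge4$. Put $s=\sum_c(1-F_c^0)$. Let $\mathcal G=\{W\ge p_v/K\}$, which on each copy of the line is empty or a right half-line, and let $\mathcal B$ be its complement. For $t\in c$, define
$$\nu_t^x=H^x_{-c}\,\mu^x_{t,c},\qquad b_t=p_t^{-1}\int O\,d\nu_t^* .$$
Then $\sum_t\nu_t^x=dH^x$, and a random probe satisfies $\mathbb E\,b_j\le1$.

**Lemma 5.**

*(a) On $\mathcal G$ we have $H^0\ge1/(2K)$, $\ 1-F_c^0\le Kp_c/p_v$, and $s\le\min\{\log2K,\ 2K(1-H^0)\}$.*

*(b) $\int_{\mathcal B}(1+s)\,d(H^*O)\le CK^{-\theta/2}p_v$. Also $\int(1+s)U\,dH^*\le C\int U\,dH^*$ for nondecreasing $U\ge0$.*

*(c) There are measures $e_t\ge0$ with $\nu_t^*\le K\nu_t^0+e_t$ and $\sum_t\int O\,de_t\le2K^{-\theta}p_v$. Consequently $\mathbb E[b_j;\,b_j>2K]\le4K^{-\theta}$.*

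*Proof.* (a) By (7), $(1-H^0)/H^0\le p_v/W\le K$ and $1-F_c^0\le p_c/W$. Also $s\le-\log H^0\le(1-H^0)/H^0$.

(b) Since $H^*\le(H^0)^\theta\le e^{-\theta s}$, we have $1+s\le C/\sqrt{H^*}$. Therefore $(1+s)\,d(H^*O)\le C\,d(O\sqrt{H^*})$. On $\mathcal B$ we have $O=W+(1-H^0)O\le2p_v$, so
$$O\sqrt{H^*}\le W^{\theta/2}O^{1-\theta/2}\le2K^{-\theta/2}p_v .$$
The second claim is Chebyshev's association inequality for the decreasing function $1/\sqrt{H^*}$, whose mean under $dH^*$ is $2$.

(c) Condition on the shocks below $v$, so that $M_v$ has distribution function $e^{-S}$ at zero coverage. Define $z_0$ by $S(z_0)=\log K$. Above $z_0$, the starred density is at most $K$ times the unstarred one. Let $e_t$ be the average of the part below $z_0$. The total $O$-weight of these parts is at most
$$O(z_0)K^{-\theta}\le2K^{-\theta}\int_{z_0}^\infty O\,d(e^{-S}),$$
which averages to at most $2K^{-\theta}p_v$. Finally, $p_jb_j\le Kp_j+\int O\,de_j$, so $b_j>2K$ implies $p_jb_j\le2\int O\,de_j$. ∎

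### 6.2 Convergence of the signatures

Write $\|\mu\|_v=\int Q_v\,d|\mu|$ for measures and $\|f\|_v=\int|f|\,dQ_v$ for functions. With $x\sim x'$ meaning equal colors, the error of an atlas at $v$ is
$$\mathrm{err}(v)=\sup_x\sum_{t\in v}\Big(\|\mu^x_{t,v}-\mu^{x[t]}_{t,v}\|_v+\|g^x_{t,v}-g^{x[t]}_{t,v}\|_v\Big)+\sup_{x\sim x'}\|(F_v^x-F_v^{x'})^2\|_v .$$

In Lemmas 6–9, $\delta=\delta_l$, $v$ ranges over level $l$, and $c$ ranges over level $l-1$. We assume inductively that
$$\mathbb E\sum_c\mathrm{err}(c)\le\delta^2. \tag{8}$$
Let $\eta_v$ be the sum of $\mathrm{err}(c)$ over the children of $v$. In this subsection, $K=\delta^{-1/4}$.

Let $\bar\varphi$ be $\varphi$ with $\bar g$ in place of $g^\alpha$. Lemma 4(b) and $W\le H^*_{-c}O$ give
$$\sup\bar\varphi W,\ \ \mathrm{TV}(\varphi W)\le Cb_jp_v,\qquad\bar\varphi\le CKb_j\ \text{ on }\mathcal G. \tag{9}$$
Averaging over the probe gives, for each child $c$,
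$$\mathbb E\,\bar\varphi\le Cs,\qquad\mathbb E\big[\bar\varphi\,H^*_{-c,-c(j)};\ c(j)\ne c\big]\le CsH^*_{-c}. \tag{10}$$

**Lemma 6.** *For each $i\le k$, $\ \mathbb E\sum_v\sup_{x,\alpha}|\hat\sigma(x;j_i,\alpha)-\sigma(x;j_i,\alpha)|\le\langle\delta\rangle$.*

*Proof.* Put $j=j_i$. Both signatures vanish if $c(j)$ is heavy, so suppose it is light.

The direction of the move has sup norm at most $3n$. By Lemma 4(c), the record for $t\in c$ is within $C\delta D_t^*+2\delta/n$ of the exact derivative
$$\int\Big(\varphi\,O^uH^u_{-c,-c(j)}\pm\dot O\,H^u_{-c}\Big)\,d\mu^{x[t]}_{t,c}. \tag{11}$$
Here $O^u$ is $O$ computed under the deployed strategy, and $\dot O$ is its derivative due to the probes of other nests. These discrepancies sum to at most $C\delta$. We turn the sum of (11) into (3) in three steps, with bounds that are uniform in $x$ and $\alpha$.

*Other nests.* Condition on all shocks. Then $O^u=\pi_\omega e^{-T^u}$, where $T^u$ sums the shifted $\Lambda_t$ over $t\notin v$. Let $T=T^0$, and let $T'$ be the part of $T$ that comes from the bundle of $v$. Then $\mathbb E\,T'=\delta T$ and
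$$|e^{-T^u}-e^{-T}|\le RT'e^{-T/R}.$$
The derivative of $e^{-T^u}$ is at most $Re^{-T/R}\sum_{v'}(p_{v'}/p_{j'})\Lambda_{j'}$ in absolute value, where $v'$ runs over the other nests of the bundle and $j'$ is the probe of $v'$. This sum also has mean $\delta T$.

Thus $|O^u-O|$ and $|\dot O|$ have bounds that are independent of $j$ and of the templates. Their mean is at most $C\delta O^*$, where $O^*$ is $O$ for the starred attacker. By (10) and Lemma 5(b), replacing $O^u$ by $O$ and dropping $\dot O$ costs in expectation at most
$$C\delta\sum_v\int(1+s)O^*dH^*\le C\delta\sum_v\int O^*dH^*=C\delta .$$

*The region $\mathcal B$.* By (10), the remaining expression and (3) each contribute at most $C\int_{\mathcal B}sO\,dH^*\le CK^{-\theta/2}p_v$ in expectation.

*The region $\mathcal G$.* The products $H^u_{-c,-c(j)}$ and $H^0$ differ only in children of total weight at most $3\delta p_v$. By Lemma 5(a), they differ by at most $CK\delta\le CK^2\delta H^0$. Using (7), (9) and $W\le Q_c$:

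- replacing the first product by $H^0$ costs $CK^3\delta b_jp_v$;
- replacing $\mu^{x[t]}_{t,c}$ by $\mu^x_{t,c}$ costs $CKb_j\eta_v$;
- restoring the omitted child $c(j)$ costs $CKb_j\delta p_v$.

Take expectations, sum over $v$, and use (8). ∎

Let $d_j(x,x')=\max_\alpha|\sigma(x;j,\alpha)-\sigma(x';j,\alpha)|$, and let $d$ be its mean over the probe $j$.

**Lemma 7.** *The coverage vectors on $v$ split into at most $\exp(\delta^{-2})$ classes of $d$-diameter at most $\langle\delta\rangle p_v$. Moreover, $\mathbb E\sum_v\sup|\hat d-d|\le\langle\delta\rangle$.*

*Proof.* Define $d'_j$ like $d_j$ but integrate only over $\mathcal G$, and set it to zero if $b_j>2K$. The measure $\sum_cdF_c^*$ has mass at most $m\log2K$ on $\mathcal G$. By (9), $d'_j$ is therefore a pseudometric bounded by $CK\log K\cdot p_v$. By (9), (10) and Lemma 5(b,c),
$$\mathbb E\sup|d_j-d'_j|\le C\big(K^{-\theta/2}+K^{-\theta}\log K\big)p_v .$$

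Cut $\mathcal G$ into $C\delta^{-1}\log K$ intervals, each of mass at most $\delta$ under $\sum_cdF_c^*$. Classify $x$ by the values of $A^x$ at their left endpoints, rounded to multiples of $\delta$. These values lie in $[0,R\log2K]$, so there are at most $\exp(\delta^{-2})$ classes.

Within a class, $|A^x-A^{x'}|\le C\delta$ throughout $\mathcal G$. Integration by parts and (9) then give $d'_j(x,x')\le CK\delta p_v$. This proves the first claim.

Now apply Hoeffding's inequality to every pair of class representatives. The expected largest deviation of $k^{-1}\sum_id'_{j_i}$ from its mean is at most
$$CK\log K\cdot p_v\sqrt{\delta^{-2}/k}\le\langle\delta\rangle p_v .$$
The diameter bound extends this to all pairs. Return from $d'_j$ to $d_j$ and apply Lemma 6. ∎

**Lemma 8.** *Let $\Gamma_v=\sup_{x\sim x'}\int(A^x-A^{x'})^2dW$ for the new colors. For a suitable $\vartheta=\langle\delta\rangle$, we have $\mathbb E\sum_v\Gamma_v\le\langle\delta\rangle$.*

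*Proof.* Take any $x,x'$ and put $\Delta=A^x-A^{x'}$. Identity (4) has no boundary terms, since $\Delta$ is bounded and $\Delta(\infty)=W(-\infty)=0$.

The function $\Delta$ is the average of $\sum_j(x_j-x'_j)g^w_{j,c(j)}$ over $w$ on the segment from $x'$ to $x$, where $j$ runs over the targets in light children. Hence
$$\frac12\int\Delta^2dW\le\sup_w\sum_j\Big|\int g^w_{j,c(j)}W\,d\Delta\Big|.$$
If $w$ is replaced by the template $w[j]$ in the $j$th term, the sum is at most $d(x,x')$. The replacement costs at most $\sum_{c\text{ light}}\int f_cW|d\Delta|$, where
$$f_c=\sum_{j\in c}|g^w_{j,c}-g^{w[j]}_{j,c}|\le C(1-F_c^0),\qquad\|f_c\|_c\le\mathrm{err}(c).$$

We have $W|d\Delta|\le CO\,dH^*$, so $\mathcal B$ contributes at most $CK^{-\theta/2}p_v$. On $\mathcal G$, use $dH^*\le K\,dH^0+\sum_te_t$. The measures $e_t$ contribute at most $CK^{-\theta}\log K\cdot p_v$. By (2), $O\,dH^0\le dW\le dQ_c+Q_c\,dF_c^0$, so for light $c$,
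$$\int_{\mathcal G}f_cO\,dH^0\le\mathrm{err}(c)+CK\delta p_c .$$
Altogether,
$$\frac12\int\Delta^2dW\le d(x,x')+CK\eta_v+\langle\delta\rangle p_v. \tag{12}$$

Choose $\vartheta\le1$ so that $\vartheta^2=C\delta^{1/C}$ dominates both quantities $\langle\delta\rangle$ in Lemma 7. Put $E_v=\sup|\hat d-d|$.

If $E_v\le\vartheta p_v$, the separated set has at most one point per class, so $v$ does not fail. The failed nests therefore have expected total weight at most $\vartheta$. For them we use $d\le C\int sO\,dH^*\le Cp_v$. At every other nest, vectors in one cell satisfy $d\le4\vartheta p_v+E_v$. Summing (12) proves the lemma. ∎

### 6.3 Convergence of the atlas

**Lemma 9.** *The new atlas satisfies $\mathbb E\sum_v\mathrm{err}(v)\le\langle\delta\rangle$.*

*Proof.* Here $K\ge4$ is free again. By (2) and Jensen's inequality, it suffices to bound the errors before $\xi_v$ is added. With $y=x[t]^+$, $t\in c$ and $x'\sim x$, these are
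$$I_1=\sum_t\int O\,d|\nu_t^x-\nu_t^y|,\qquad I_2=\sum_t\int|g^x_{t,c}H^x_{-c}-g^{x[t]}_{t,c}H^y_{-c}|\,dO,\qquad I_3=\int(H^x-H^{x'})^2dO .$$
By Lemma 4, the three integrands, summed over $t$, are dominated by $C(1+s)\,d(H^*O)$. So $\mathcal B$ contributes at most $CK^{-\theta/2}p_v$, and we work on $\mathcal G$ from now on.

Take $x'=\bar x$ when treating $I_1$ and $I_2$. Put $\Delta=A^x-A^{x'}$ and $\Delta_c=|F_c^x-F_c^{x'}|$. The product of the light factors differs from $e^{-A^x}$ by at most $\sum_{c\text{ light}}(1-F_c^x)^2\le CK^2\delta$. Changing or removing factors in one light group changes it by at most $CK\delta$. Therefore
$$|H^x_{-c}-H^y_{-c}|\le Z_c:=|\Delta|+CK^2\delta+\sum_{c'\text{ heavy},\,c'\ne c}\Delta_{c'} .$$
Likewise $|H^x-H^{x'}|\le Z$, where $Z$ is the same expression with all heavy children included. Define
$$J=\sum_c\int_{\mathcal G}Z_c\,OH^0_{-c}\,dF_c^0+\int_{\mathcal G}Zs\,dO .$$
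Each error on $\mathcal G$ is controlled by $J$.

- In $I_1$, changing $\mu_{t,c}$ costs $2K\eta_v$, because $O\le2KQ_c$. For the other factor, Lemmas 4(a) and 5(c) give $|H^x_{-c}-H^y_{-c}|\,\mu^*_{t,c}\le\min(1,2KZ_c)\,\nu_t^*\le2K^2Z_c\nu_t^0+e_t$. This costs $CK^2J+CK^{-\theta}p_v$.
- In $I_2$, changing $g_{t,c}$ costs $2K\eta_v$, because $dO\le2K\,dQ_c$. Changing $H_{-c}$ costs $CJ$ by Lemma 4(b).
- In $I_3$, we also have $|H^x-H^{x'}|\le Rs$, so the contribution is at most $RJ$.

It remains to bound $J$. On $\mathcal G$, the measure $O\,dH^0+s\,dO$ has mass at most $3Kp_v$ and is at most $2K^2dW$. For heavy $c'$, the part of this measure that multiplies $\Delta_{c'}$ is at most
$$O\,dH^0_{-c'}+s\,dO\le2K^2dQ_{c'} .$$
The vectors $x,x'$ have the same old color on $c'$, so $\int\Delta_{c'}^2\,dQ_{c'}\le\mathrm{err}(c')$. The Cauchy–Schwarz inequality now gives $J\le CK^3Y_v$, where
$$Y_v=\sqrt{p_v\Gamma_v}+\delta p_v+\sum_{c'\text{ heavy}}\sqrt{p_v\,\mathrm{err}(c')} .$$
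Hence
$$\mathrm{err}(v)\le C\big(K^{-\theta/2}p_v+K\eta_v+K^5Y_v\big).$$

Each nest has at most $1/\delta$ heavy children. Cauchy–Schwarz, Lemma 8 and (8) therefore give $\mathbb E\sum_vY_v\le\langle\delta\rangle+3\delta+\sqrt{3\delta}$. Taking $K$ to be a sufficiently small power of $1/\delta$ completes the proof. ∎

### 6.4 Proof of Theorem 1

*Accuracy of the templates.* At a leaf, (1) bounds the $a$-derivative of the density by $C$ times the starred density. It also gives $|\partial_aF|,|\partial_a^2F|\le C(1-F^0)$. By (7), $\mathrm{err}(t)\le C\delta_0p_t$.

Given $\delta_h$, choose $\delta_{h-1},\dots,\delta_0$ in turn so that $\langle\delta_{l-1}\rangle\le\delta_l^2$. Each can be a fixed power of the next. Lemma 9 then establishes (8) at every level. At the root $Q=\pi_\omega$, so
$$\mathbb E\sup_x\sum_t|D_t(x)-D_t(x[t])|\le\langle\delta_h\rangle. \tag{13}$$

*Budget.* A set of weight $w$ contains at most $wn'$ unfrozen targets. Each experiment of Section 3.2 covers a set of weight at most $9\delta_l$. It therefore uses coverage at most $18\sqrt{\delta_h}B\le B$.

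We claim that $|x[t]|\le|x|+7l\delta_ln'$ on each node at level $l$. This is clear for $l=0$. In the inductive step, $|\bar x|\le|x|+\delta_ln'$. Overwriting a light group adds at most $6\delta_ln'$. On a heavy child, $x$ and $\bar x$ have the same color, so their totals there differ by at most $\delta_{l-1}n'$. Overwriting it thus adds at most $(1+7(l-1))\delta_{l-1}n'$. This proves the claim.

For every strategy $x$, the final template therefore has $|x[t]|\le(1+14h\sqrt{\delta_h})B$, so its scaled version is deployed. By Lemma 4(c), scaling changes $D_t$ by at most $C\sqrt{\delta_h}D_t^*$. Summed over $t$ and combined with sampling error, this adds $\langle\delta_h\rangle$ to (13).

*Frozen targets.* Every strategy satisfies $\sum_{j\text{ frozen}}x_jD_j(0)\le\sqrt{\delta_h}$. Apply Lemma 4(c) to the original attacker, and Lemma 5(c) at the root. Removing the coverage of frozen targets changes $D(x)$ in $\ell_1$ by at most
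$$C\sum_{j\text{ frozen}}x_jD_j^*\le C\big(K\sqrt{\delta_h}+K^{-\theta}\big).$$
This is $\langle\delta_h\rangle$ for $K=\delta_h^{-1/4}$. It also settles the case $n'=0$.

*Counting.* Choose $\delta_h$ polynomial in $\epsilon$ so that the total expected error is at most $\epsilon^2/2$. By Markov's inequality, the error exceeds $\epsilon$ with probability at most $\epsilon/2$.

By (5), $\log N_h\le C\epsilon^{-C}$. Level $l$ uses at most $6\delta_l^{-6}N_{l-1}^2$ strategies, so the total is at most $\exp(C\epsilon^{-C})$. By Hoeffding's inequality and a union bound, $C\epsilon^{-C}n^6\log2n$ attacks per strategy give the assumed accuracy for all frequencies, except with probability $\epsilon/2$. ∎

### 6.5 Proof of Proposition 3

Take an odd $k>\max(2A+1,1)$. Constants now depend only on $k$. For uniformly random signs $\zeta\in\{\pm1\}^n$, let $a_{t_1,\dots,t_k}=1+\frac12\prod_i\zeta_{t_i}$. The response is
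$$D_t^\zeta\propto y_t\big(P_t+\tfrac12\zeta_tX_t\big).$$
Here $P_t$ is the average of $(y_t+y_{t_2}+\dots+y_{t_k})^{-1/2}$ over $t_2,\dots,t_k$, and $X_t$ is the same average weighted by $\zeta_{t_2}\cdots\zeta_{t_k}$. Both $y_t$ and $P_t$ lie between positive constants, and $|X_t|\le P_t$.

Fix $x$. Only tuples in which every index appears an even number of times contribute to $\mathbb E X_t^2$, so $\mathbb E X_t^2\le Cn^{-(k-1)}$. If $D^{\mathrm{null}}$ is the response with $a\equiv1$, then
$$\mathbb E\|D^\zeta(x)-D^{\mathrm{null}}(x)\|_1\le Cn^{-(k-1)/2}.$$
Couple the learner's runs against these two attackers, one attack at a time. The null run is independent of $\zeta$, so the runs agree with probability $1-Cn^{A-(k-1)/2}=1-o(1)$.

Now let $x$ fully cover the set $\{\zeta_t=1\}$ and nothing else. With probability $1-o(1)$, this set contains a fraction $\beta\in[1/3,2/3]$ of the targets. Using $u^{-1/2}=\pi^{-1/2}\int_0^\infty r^{-1/2}e^{-ru}\,dr$, we get
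$$X_t=\pi^{-1/2}\int_0^\infty r^{-1/2}e^{-ry_t}\big(\beta e^{-re^{-2}}-(1-\beta)e^{-r}\big)^{k-1}dr .$$
Since $k-1$ is even, this is bounded below by a positive constant.

Relative to the null attacker, $\zeta$ therefore raises the odds of an attack on the covered set by a constant factor, while $-\zeta$ lowers them. These odds are bounded above and below, so $\|D^\zeta(x)-D^{-\zeta}(x)\|_1>2\epsilon$ for some $\epsilon=\epsilon(k)>0$. The output of the null run is accurate for at most one of $\zeta$ and $-\zeta$. The learner's average success probability is thus at most $1/2+o(1)$. ∎
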